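# Universal Rates for Agnostic Continuous-Time Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary class of Littlestone dimension $d$, the minimax regret of continuous-time online learning with horizon $T$ and $S$ queries is $\tilde\Theta(T\sqrt{d/S})$, against both oblivious and adaptive streams. This lower bound lets the stream change with the budget. We determine the achievable rates when the horizon and the environment are *fixed* and $S$ grows. Our results cover binary classes with at least three hypotheses, under absolute loss and with binary labels. On oblivious streams, the optimal rate is either $1/S$ or arbitrarily slow. The first case occurs exactly when the pointwise closure of the class is a countable union of classes that have measurable learners with finite mistake bounds. When each query is subject to fresh noise, the same condition separates $1/\sqrt S$ from arbitrarily slow rates. Against a fixed adaptive strategy, no rate faster than $1/\sqrt S$ is possible, and even consistency requires finite Littlestone dimension. Our condition is strictly stronger than those governing universal and non-uniform online learning in discrete time. In particular, we construct a countable class with no infinite Littlestone tree whose continuous-time rates are arbitrarily slow.

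## 1 Introduction

An operator who monitors a physical process for a season must decide how many measurements to buy. The process does not depend on this decision. What matters to the operator is therefore a *learning curve*: the regret on one stream, as a function of the query budget.

Devulapalli, Wu, Grama and Szpankowski [7] proved that the minimax regret of this problem is $\tilde\Theta(T\sqrt{\mathsf{Ldim}(\mathcal H)/S})$, whether or not the stream reacts to the queries. Their experiments plot learning curves for fixed processes, and their discussion raises the prospect of better strategies for specific processes. A minimax bound, however, describes only the upper envelope of all learning curves. Can every individual curve decay faster than the envelope? Is finite Littlestone dimension still needed? Do oblivious and adaptive streams remain equally hard?

We answer these questions using *universal rates* [3]. The learner is not told the environment, but the constant in its regret bound may depend on it.

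**Fixed Oblivious Streams.** Discrete-time theory suggests that infinite Littlestone trees should be the only obstruction. Without such a tree, a learner can make finitely many mistakes on every realizable sequence [3]. We show that continuous time has a further obstruction. A sequence has a first example, whereas the first example seen in a stream changes with the budget. A single stream can therefore contain a hard instance for each of infinitely many budgets, placed on intervals that accumulate at time zero.

**Fixed Adaptive Strategies.** An adaptive Nature is not told the budget either. However, a good learner must query early, and the time of its first query can reveal the budget. Nature can then play the corresponding worst case.

### 1.1 Main Contributions

Let $\overline{\mathcal H}$ be the pointwise closure of $\mathcal H$. Call a class *$\sigma$-Littlestone* if it is a countable union of classes, each having a measurable online rule with a finite mistake bound. For binary classes with $|\mathcal H|\ge3$, under the measurability conventions of Section 2, the optimal universal rates are as follows.

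| Environment | $\mathsf{Ldim}(\mathcal H)<\infty$ | $\mathsf{Ldim}(\mathcal H)=\infty$, $\overline{\mathcal H}$ is $\sigma$-Littlestone | $\overline{\mathcal H}$ is not $\sigma$-Littlestone |
|---|---|---|---|
| Oblivious | $1/S$ | $1/S$ | arbitrarily slow |
| Noisy | $1/\sqrt S$ | $1/\sqrt S$ | arbitrarily slow |
| Adaptive | $1/\sqrt S$ | not learnable | not learnable |

**Table 1:** Optimal universal rates at a fixed horizon.

1. One algorithm attains all the upper bounds (Theorem 1). For finite $d=\mathsf{Ldim}(\mathcal H)$, its regret on each oblivious stream is at most $(2+o(1))Td/S$. This is tight in $T$, $d$ and $S$ up to an absolute constant (Theorem 3). The same algorithm has worst-case regret $O(T\sqrt{d/S})$.

2. Our main lower bound shows that if *any* vanishing rate is achievable on oblivious streams, then $\overline{\mathcal H}$ is $\sigma$-Littlestone (Theorem 2). Hence any vanishing rate can be upgraded to $1/S$.

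3. We give two classes with no infinite Littlestone tree and arbitrarily slow rates. One is countable, and the other has VC dimension one (Propositions 1 and 2). The second is isomorphic, as a set system, to a class with rate $1/S$. No purely combinatorial condition can therefore replace ours.

4. Oblivious and adaptive environments, whose minimax regrets are of the same order, differ in both their universal rates and their learnable classes (Corollary 1).

### 1.2 Related Work

The update-and-deploy protocol is due to Devulapalli and Hanneke [6]. Their results give risk $O(T\,\mathsf{Ldim}(\mathcal H)/S)$ on realizable streams, and show that finite dimension is necessary in the worst case. The agnostic minimax theory is from [7]. Both papers seek guarantees that are uniform over streams.

Universal rates for i.i.d. data were classified by Bousquet et al. [3] in the realizable case and by Hanneke and Moran [9] in the agnostic case. Both classifications use infinite trees. The closest condition to ours is that of Lu [12]. He showed that discrete-time bounds that depend on the target, but are uniform over sequences, exist exactly when $\mathcal H$ is a countable union of Littlestone classes. We require no uniformity over streams. The main step of our lower bound is to prove that continuous time forces such uniformity, for every target in the closure. The class in Proposition 1 meets the conditions of both [3] and [12], but fails ours.

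Our algorithm is assembled from known tools: weighted majority [11], the experts of [2], Prod [5], and algorithmic chaining [8]. The discrete-time regret bound $O(\sqrt{dS})$ without a logarithm is due to Alon et al. [1]. We need an explicit measurable version of it, which we derive from their idea of fractional covers.

## 2 Problem Setup

Let $\mathcal X$ be a measurable space whose $\sigma$-algebra is countably generated. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be a class of measurable functions with $|\mathcal H|\ge3$. Labels lie in $\{0,1\}$, predictions lie in $[0,1]$, and the loss is the absolute loss. The horizon $T>0$ is fixed.

A *learner* is a sequence $\mathcal A=(\mathcal A_S)_{S\ge1}$ of randomized algorithms, where $\mathcal A_S$ follows Protocol 1. Its query times and predictions are jointly measurable in its random seed, its observations and the instance.

**Protocol 1** Update-and-deploy with budget $S$

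1. Choose $\hat h_0:\mathcal X\to[0,1]$ and a time $t_1>0$. Deploy $\hat h_0$.
2. For $s=1,\dots,S$, as long as $t_s\le T$: observe $(X_{t_s},Y_{t_s})$, deploy a new predictor $\hat h_s$, and choose $t_{s+1}>t_s$.
3. Keep the last predictor until time $T$.

Allowing a query at time zero would change nothing, since Nature could place a fixed dummy example there. We consider three types of environment, none of which may depend on $S$.

- **Oblivious.** The example $(X_t,Y_t)$ is a jointly measurable function of $t$ and of a random seed independent of the learner.
- **Noisy.** A distribution $P_t$ depends measurably on $t$ and on such a seed. A query at time $t$ returns a fresh draw from $P_t$, and the loss at time $t$ is the expected loss under $P_t$. This type includes oblivious streams and i.i.d. data.
- **Adaptive.** Nature starts with an oblivious process. After each query it may switch to another, using the history but not the next query time.

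The first and third types are those of [7]. Writing $\hat h_{[t]}$ for the predictor in force at time $t$, we define, for an environment $\mathbf Z$,

$$\mathsf{regret}(\mathcal A_S,\mathbf Z):=\mathbb E\int_0^T|\hat h_{[t]}(X_t)-Y_t|\,dt-\inf_{h\in\mathcal H}\mathbb E\int_0^T|h(X_t)-Y_t|\,dt .$$

The two expectations are denoted $\mathsf{risk}(\mathcal A_S)$ and $\mathsf{risk}(h)$. In the adaptive case, both refer to the stream generated in the interaction with $\mathcal A_S$.

**Universal Rates.** A *rate* is a positive function $r$ with $r(S)\to0$. Fix a type of environment. A learner *achieves* $r$ if, for every $\mathbf Z$ of that type, there is $C_{\mathbf Z}<\infty$ with

$$\mathsf{regret}(\mathcal A_S,\mathbf Z)\le C_{\mathbf Z}\,r(S)\quad\text{for all }S .$$

It is *consistent* if $\limsup_S\mathsf{regret}(\mathcal A_S,\mathbf Z)\le0$ for every such $\mathbf Z$. The entries of Table 1 have the following meanings.

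- A rate $\rho$ is *optimal* if the achievable rates are exactly those with $\liminf_S r(S)/\rho(S)>0$.
- Rates are *arbitrarily slow* if a consistent learner exists but no rate is achievable.
- A class is *not learnable* if no consistent learner exists.

**$\sigma$-Littlestone Classes.** The closure $\overline{\mathcal H}$ consists of the functions that agree with some member of $\mathcal H$ on each finite set. It is compact in the product topology. A *Littlestone tree* is a complete binary tree of instances in which every finite path from the root is consistent with some hypothesis.

A *rule* is a measurable map $B:(\mathcal X\times\{0,1\})^*\times\mathcal X\to\{0,1\}$. Let $M_B(f)$ be the supremum of its number of mistakes over all finite sequences labeled by $f$.

**Definition 1.** A class $\mathcal F$ is *$\sigma$-Littlestone* if $\mathcal F=\bigcup_{k\ge1}\mathcal F_k$, where each $\mathcal F_k$ has a rule $B_k$ with $\sup_{f\in\mathcal F_k}M_{B_k}(f)<\infty$.

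By Littlestone's theorem [10], no rule has a mistake bound below the Littlestone dimension, and the Standard Optimal Algorithm (SOA) attains this bound. Whenever $\mathsf{Ldim}(\mathcal H)<\infty$, we make the usual assumption that the SOA for $\mathcal H$ is measurable. Its mistake bound extends to $\overline{\mathcal H}$, which is then $\sigma$-Littlestone.

## 3 Main Results

We begin with the upper bounds. They use two consequences of Definition 1.

**Lemma 1.** *(a) If $\mathcal F$ is $\sigma$-Littlestone, then a single rule $B$ has $M_B(f)<\infty$ for all $f\in\mathcal F$. (b) If $\overline{\mathcal H}$ is $\sigma$-Littlestone, then every sequence in $\mathcal H$ has a pointwise convergent subsequence.*

*Proof.* (a) Give $B_k$ initial weight $2^{-k}$, halve its weight whenever it errs, and let $B$ be the weighted majority. Each mistake of $B$ multiplies the total weight by at most $3/4$. After $M$ mistakes on a sequence labeled by $f\in\mathcal F_k$, we have $2^{-k-M_{B_k}(f)}\le(3/4)^M$. This bounds $M$.

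(b) Take $B$ from (a), and suppose that $(h_n)$ has no convergent subsequence. Then every subsequence takes both values infinitely often at some point. Choose such a point $x_1$ for the whole sequence, let $y_1$ contradict the prediction of $B$, and keep the terms with $h_n(x_1)=y_1$. Repeating this gives an infinite sequence of examples on which $B$ always errs, and every prefix is consistent with $\mathcal H$. By compactness, some $f\in\overline{\mathcal H}$ is consistent with all the examples. Then $M_B(f)=\infty$, a contradiction. $\square$

We query at the first $S$ points of a Poisson process of intensity $\lambda:=S/(2T)$, stopping at time $T$. Let $n\le S$ be the number of queries made. A *forecaster* $F$ maps past examples measurably to a predictor. Let $L_n(F)$ be its cumulative loss on the queried examples. Let $\mathsf{risk}(F)$ be its risk on the same stream when it is redeployed after each query.

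**Lemma 2.** *In all three types of environment,*

$$0\le\mathsf{risk}(F)-\frac{2T}{S}\,\mathbb E L_n(F)\le Te^{-S/6}.$$

*Proof.* Put $t_0=0$. Condition on the history up to $t_{s-1}\le T$ and on the process that Nature uses next. Let $\phi(t)$ be the loss of the current predictor at time $t$. Then

$$\mathbb E\big[\phi(t_s)\mathbf 1\{t_s\le T\}\big]=\int_{t_{s-1}}^T\lambda e^{-\lambda(t-t_{s-1})}\phi(t)\,dt=\lambda\,\mathbb E\int_{t_{s-1}}^{t_s\wedge T}\phi(t)\,dt .$$

Summing over $s\le S$ shows that $\mathbb EL_n(F)/\lambda$ is the risk on $[0,t_S\wedge T]$. The remaining risk is at most $T\Pr[\mathrm{Poisson}(S/2)\ge S]\le Te^{-S/6}$, by the Chernoff bound. $\square$

The next lemma is the measurable form of the bound in [1]. It is proved in Appendix A.

**Lemma 3.** *There is an absolute constant $C$ with the following property. For each rule $B$ and integers $d,S\ge1$, some forecaster $W_d$ satisfies $L_n(W_d)-L_n(f)\le C\sqrt{dS}$ on all sequences of length $n\le S$, for all $f$ with $M_B(f)\le d$.*

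Let $B$ be the SOA if $\mathsf{Ldim}(\mathcal H)<\infty$. Otherwise, let $B$ be the rule of Lemma 1(a) if $\overline{\mathcal H}$ is $\sigma$-Littlestone, and any rule if it is not. We use the following countable pool of forecasters:

- the forecasters $W_1,W_2,\dots$ built from $B$;
- the *last-label* forecaster, which predicts the most recently observed label everywhere (initially $0$);
- the indicators of the sets in a countable algebra that generates the $\sigma$-algebra of $\mathcal X$.

Give $W_d$ prior weight $w(W_d)=1/(2d(d+1))$. Divide the remaining mass among the other forecasters, with positive weights that do not depend on $S$.

**Algorithm 1** Poisson queries with a fallback

1. Query at the Poisson times described above.
2. Feed each example to $B$, and to exponential weights over the pool with prior $w$ and learning rate $1/\sqrt S$.
3. While $B$ has made at most $\sqrt S$ mistakes, deploy its predictor. Afterwards, deploy the exponentially weighted average.

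**Theorem 1.** *Algorithm 1 has the following guarantees.*

*(a) For every class, it is consistent on noisy streams, and hence on oblivious streams.*

*(b) If $\overline{\mathcal H}$ is $\sigma$-Littlestone, it achieves $1/\sqrt S$ on noisy streams and $1/S$ on oblivious streams.*

*(c) If $d=\mathsf{Ldim}(\mathcal H)<\infty$, then every oblivious $\mathbf Z$ satisfies*

$$\limsup_{S\to\infty}S\cdot\mathsf{regret}(\mathcal A_S,\mathbf Z)\le2Td .$$

*Moreover, its regret is $O(T\sqrt{d/S})$ uniformly over all three types of environment.*

*Proof.* The queried loss before the switch is at most $\sqrt S+1$. By the standard analysis [4], exponential weights has regret at most $\sqrt S(\ln(1/w(F))+1/8)$ against each $F$ in the pool. Hence

$$L_n(\mathcal A_S)\le L_n(F)+\sqrt S\,\big(\ln(1/w(F))+3\big).\tag{1}$$

Taking $F=W_d$ and applying Lemmas 2 and 3, we obtain, for every measurable $f$ with $M_B(f)\le d$,

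$$\mathsf{risk}(\mathcal A_S)-\mathsf{risk}(f)\le O\big(T\sqrt{d/S}\big).\tag{2}$$

(a) Consider the finite measure $\mu(A)=\int_0^T\Pr[X_t\in A]\,dt$. Every $h\in\mathcal H$ can be approximated in $L^1(\mu)$ by indicators from the pool. By (1) and Lemma 2, $\limsup_S\mathsf{risk}(\mathcal A_S)\le\mathsf{risk}(h)$.

(b) Apply Lemma 1(b) to a sequence in $\mathcal H$ whose risks tend to the infimum. The limit $f\in\overline{\mathcal H}$ is measurable, and $\mathsf{risk}(f)=\inf_h\mathsf{risk}(h)$ by dominated convergence. Since $M_B(f)<\infty$, inequality (2) gives the noisy rate.

Now let the stream be oblivious, and set $Y_t=0$ for $t<0$. The risk of the last-label forecaster is at most

$$\mathbb E\int_0^\infty e^{-u}\int_0^T|Y_t-Y_{t-u/\lambda}|\,dt\,du+Te^{-S/6}.$$

This tends to zero, by continuity of translation in $L^1$ and dominated convergence. By (1) and Lemma 2, $\mathsf{risk}(\mathcal A_S)\to0$. If $\mathsf{risk}(f)>0$, the regret is therefore negative for all large $S$.

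If $\mathsf{risk}(f)=0$, Lemma 2 shows that almost surely all queried examples are labeled by $f$. For $S\ge M_B(f)^2$ the algorithm never switches, so

$$\mathsf{regret}(\mathcal A_S,\mathbf Z)\le\frac{2T\,M_B(f)}S+Te^{-S/6}.$$

(c) Here $M_B\le d$ on $\overline{\mathcal H}$. The first claim follows from the proof of (b). The second follows by applying (2) to each $h\in\mathcal H$. $\square$

**Remark 1.** Thresholds on $\mathbb N$ have infinite Littlestone dimension, but their closure is countable. They are thus learned at rate $1/S$ on every oblivious stream, although their minimax regret does not vanish.

### 3.1 Arbitrarily Slow Rates

We next prove that the condition in Theorem 1(b) is necessary for any rate at all.

Fix $f\in\overline{\mathcal H}$. An *$f$-stream* $z$ is given by functions $x(t)\in\mathcal X$ and $\gamma(t)\in[0,1]$ that are constant on the cells of a countable partition of $[0,T]$ into intervals. At time $t$, the instance is $x(t)$, and the label equals $f(x(t))$ with probability $(1+\gamma(t))/2$. The stream is *clean* if $\gamma\equiv1$, in which case it is deterministic and oblivious. Define

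$$\mathcal E_S(z,\epsilon):=\mathbb E\int_0^\epsilon\gamma(t)\,\big|\hat h_{[t]}(x(t))-f(x(t))\big|\,dt .$$

A prediction $p$ has expected loss $(1-\gamma)/2+\gamma|p-f(x)|$. The stream uses countably many instances, and $\mathcal H$ can match $f$ on any finite set of them. It follows that

$$\mathsf{regret}(\mathcal A_S,z)=\mathcal E_S(z,T).$$

The key lemma shows that, near time zero, the constant in a universal rate cannot depend on the stream. Its proof adapts the gliding hump argument for the Banach–Steinhaus theorem.

**Lemma 4.** *Suppose that $\mathcal A$ achieves $r$ on clean $f$-streams. Then there are $\epsilon\in(0,T]$ and $C<\infty$ such that $\mathcal E_S(z,\epsilon)\le Cr(S)$ for all $S$ and all clean $f$-streams $z$. The statement also holds with both occurrences of "clean" removed.*

*Proof.* Suppose not, and put $\epsilon_1=T$. Given $\epsilon_k$, choose a budget $S_k$ and a stream $z^k$ with

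$$\mathcal E_{S_k}(z^k,\epsilon_k)>2k\,r(S_k).$$

The first query time $t_1$ of $\mathcal A_{S_k}$ is positive and does not depend on the stream. We can therefore choose $0<\epsilon_{k+1}\le\epsilon_k/2$ with

$$\epsilon_{k+1}+T\Pr[t_1\le\epsilon_{k+1}]\le k\,r(S_k).$$

Let $z$ agree with $z^k$ on $(\epsilon_{k+1},\epsilon_k]$ for every $k$, and with $z^1$ at time zero. This is an $f$-stream, and it is clean if all the $z^k$ are.

Run $\mathcal A_{S_k}$ on $z$ and on $z^k$ with the same randomness. On the event $\{t_1>\epsilon_{k+1}\}$, the two runs make the same observations up to time $\epsilon_k$. Since the integrand of $\mathcal E$ lies in $[0,1]$,

$$\mathsf{regret}(\mathcal A_{S_k},z)\ge\mathcal E_{S_k}(z^k,\epsilon_k)-\epsilon_{k+1}-T\Pr[t_1\le\epsilon_{k+1}]>k\,r(S_k).$$

This holds for every $k$, so no constant $C_z$ exists. $\square$

A uniform guarantee on a short interval is enough to produce a mistake bound.

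**Lemma 5.** *For each algorithm $\mathcal A_S$ and each $\epsilon\in(0,T]$, there is a rule $B_{S,\epsilon}$ with the following property. If $f\in\overline{\mathcal H}$ and $\mathcal E_S(z,\epsilon)<\epsilon/4$ for all clean $f$-streams $z$, then $M_{B_{S,\epsilon}}(f)<4S$.*

*Proof.* Let $N=4S$ and $I_i=((i-1)\epsilon/N,\,i\epsilon/N]$. Given a list $D$ of $i-1<N$ examples, run $\mathcal A_S$ on a stream that shows the $j$-th example throughout $I_j$. Let $p(D,x)$ be the expected value at $x$ of the predictor in force at time $(i-1)\epsilon/N$. By Fubini's theorem, $p$ is measurable.

The rule keeps the list $D$ of examples on which it has erred, and predicts $\mathbf 1\{p(D,x)\ge1/2\}$. Once $|D|\ge N$, it predicts $0$.

Suppose that it makes $N$ mistakes on a sequence labeled by $f$, at instances $x_1,\dots,x_N$. Let $z$ be a clean $f$-stream that shows $x_i$ on $I_i$. By the definition of the rule, the predictor in force at the left endpoint of $I_i$ has expected loss at least $1/2$ on $(x_i,f(x_i))$. This predictor stays in force throughout $I_i$ unless $I_i$ contains a query. At most $S$ intervals contain queries, so

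$$\mathcal E_S(z,\epsilon)\ge\frac\epsilon N\Big(\frac N2-S\Big)=\frac\epsilon4 .$$

This contradicts the hypothesis. $\square$

**Theorem 2.** *Suppose that $\overline{\mathcal H}$ is not $\sigma$-Littlestone. For every learner $\mathcal A$ and every rate $r$, there is a deterministic oblivious stream $z$ with $\inf_{h\in\mathcal H}\mathsf{risk}(h)=0$ and*

$$\limsup_{S\to\infty}\frac{\mathsf{regret}(\mathcal A_S,z)}{r(S)}=\infty .$$

*Proof.* Otherwise, $\mathcal A$ achieves $r$ on clean $f$-streams for every $f\in\overline{\mathcal H}$. Fix $f$, and take $\epsilon$ and $C$ from Lemma 4. By decreasing $\epsilon$, we may assume that $\epsilon=T/m$ for an integer $m$. Choose $S$ with $Cr(S)<\epsilon/4$. Lemma 5 then gives $M_{B_{S,T/m}}(f)<4S$. Consequently,

$$\overline{\mathcal H}=\bigcup_{S,m\ge1}\big\{f\in\overline{\mathcal H}:M_{B_{S,T/m}}(f)<4S\big\}.$$

This makes $\overline{\mathcal H}$ $\sigma$-Littlestone, a contradiction. $\square$

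Theorem 2 applies to classes that are easy in discrete time. In our first example, an instance is a finite list of sensor readings, and a hypothesis asks whether some reading lies in a given dyadic interval.

**Proposition 1.** *Let $\mathcal X=\bigsqcup_{n\ge1}[0,1)^n$. For each dyadic interval $I=[j2^{-k},(j+1)2^{-k})\subseteq[0,1)$, let $h_I(x)=1$ if and only if some coordinate of $x$ lies in $I$. The class $\mathcal H=\{h_I\}$ is countable and has no infinite Littlestone tree. Its rates on oblivious streams are arbitrarily slow.*

*Proof.* For $\theta\in[0,1)$, let $g_\theta(x)$ indicate that some coordinate of $x$ equals $\theta$. The hypotheses $h_I$ with $\theta\in I$ form a sequence converging pointwise to $g_\theta$.

Suppose that an infinite Littlestone tree has root $x$. The class $\mathcal H'=\{h\in\mathcal H:h(x)=1\}$ is a finite union of convergent sequences, so its closure is countable. By compactness, however, each of the uncountably many branches below the edge labeled $1$ is realized by a different member of $\overline{\mathcal H'}$. Hence no such tree exists.

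Every infinite subfamily of $\{g_\theta\}$ has infinite VC dimension. Indeed, index $2^n$ distinct parameters as $\theta_v$ with $v\in\{0,1\}^n$. Then the $n$ lists $(\theta_v:v_i=1)$, for $i=1,\dots,n$, are shattered. In any countable cover of $\overline{\mathcal H}$, some piece contains infinitely many $g_\theta$, and so has no finite mistake bound. Theorems 1(a) and 2 complete the proof. $\square$

By [3], this class is learnable at an exponential universal rate from realizable i.i.d. data. Being countable, it also admits target-dependent mistake bounds [12].

The second example shows that measurability is an essential part of Definition 1.

**Proposition 2.** *Fix an irrational $\alpha$, and let $\mathbb N_0=\{0,1,\dots\}$. With the Borel $\sigma$-algebras, define*

$$\mathcal H_{\rm line}=\{\mathbf 1_{\theta+\mathbb N_0}:\theta\in\mathbb R\}\ \text{ on }\mathbb R,\qquad \mathcal H_{\rm circle}=\{\mathbf 1_{\theta+\alpha\mathbb N_0}:\theta\in\mathbb R/\mathbb Z\}\ \text{ on }\mathbb R/\mathbb Z .$$

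*These classes are isomorphic as set systems, have VC dimension one, and have no infinite Littlestone tree. On oblivious streams, the rate $1/S$ is achievable for $\mathcal H_{\rm line}$, while the rates for $\mathcal H_{\rm circle}$ are arbitrarily slow.*

*Proof.* Each domain splits into continuum many orbits, each ordered like $\mathbb Z$. A hypothesis is a threshold on one orbit and vanishes elsewhere. This gives the isomorphism and the VC dimension. In a Littlestone tree, follow the label $1$ and then the label $0$. The two instances must lie in one orbit, and only finitely many thresholds fall between them. Hence the tree is finite.

The closure of $\mathcal H_{\rm line}$ adds only the zero function and the indicators of orbits. These form one piece of a cover. The other pieces are $\{\mathbf 1_{\theta+\mathbb N_0}:k\le\theta<k+1\}$ for $k\in\mathbb Z$. Within each piece, one positive example determines the target in a Borel manner, so the mistake bound is one. Theorem 1(b) applies.

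Suppose that $\overline{\mathcal H}_{\rm circle}$ is $\sigma$-Littlestone, and take $B$ from Lemma 1(a). Let $\Theta_d$ be the set of $\theta$ for which $B$ makes at most $d$ mistakes on every finite sequence from $\theta+\alpha\mathbb Z$ labeled by $\mathbf 1_{\theta+\alpha\mathbb N_0}$. This imposes countably many Borel conditions, so $\Theta_d$ is Borel. The sets $\Theta_d$ cover the circle, so one of them has positive Lebesgue measure. By Poincaré recurrence, it contains infinitely many points of one orbit. Thus $B$ has mistake bound $d$ for infinitely many thresholds on that orbit. Such a family has infinite Littlestone dimension, a contradiction. Now apply Theorems 1(a) and 2. $\square$

### 3.2 Lower Bounds

It remains to show that the rates of Theorem 1 cannot be improved, and that adaptive environments require finite dimension. The following theorem allows arbitrary data-dependent query strategies. Its proof is in Appendix B.

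**Theorem 3.** *Let $\mathcal A$ be any learner, and let $\mathbb S$ be any infinite set of budgets.*

*(a) For every integer $1\le d\le\mathsf{Ldim}(\mathcal H)$, some deterministic oblivious stream $z$, labeled by a member of $\mathcal H$, satisfies*

$$\limsup_{S\in\mathbb S}\,S\cdot\mathsf{regret}(\mathcal A_S,z)\ge\frac{Td}{128}.$$

*(b) If $\mathcal A$ achieves $r$ on noisy streams, then $\inf_S\sqrt S\,r(S)>0$.*

*(c) Some adaptive strategy $\Phi$ satisfies $\limsup_{S\in\mathbb S}\sqrt S\cdot\mathsf{regret}(\mathcal A_S,\Phi)>0$. If $\mathsf{Ldim}(\mathcal H)=\infty$, some $\Phi$ satisfies $\limsup_{S\in\mathbb S}\mathsf{regret}(\mathcal A_S,\Phi)>0$.*

**Corollary 1.** *The optimal universal rates are those in Table 1. Moreover, if $d=\mathsf{Ldim}(\mathcal H)<\infty$, then*

$$\frac{Td}{128}\le\inf_{\mathcal A}\ \sup_{\mathbf Z\ \mathrm{oblivious}}\ \limsup_{S\to\infty}\,S\cdot\mathsf{regret}(\mathcal A_S,\mathbf Z)\le2Td .$$

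*Proof.* The upper bounds and the consistency claims are Theorem 1. The arbitrarily slow entries follow from Theorem 2, since oblivious streams are also noisy streams. The noisy lower bound is Theorem 3(b).

For the oblivious and adaptive rows, let $\rho$ be the stated rate and suppose that $\liminf r/\rho=0$. Apply Theorem 3(a) or 3(c) to a set $\mathbb S$ along which $r/\rho\to0$. This shows that $r$ is not achievable. The unlearnable entries are the second claim of Theorem 3(c). The displayed bounds are Theorems 1(c) and 3(a). $\square$

## 4 Discussion

These results show how far the rate $1/\sqrt S$ of [7] can be improved once the environment is fixed. On oblivious streams it improves to $1/S$, and this holds for many classes of infinite Littlestone dimension. Against an adaptive strategy, neither the rate nor the family of learnable classes improves.

The fast oblivious rate is asymptotic. Its proof uses the fact that a measurable label path is nearly constant at small scales, and the budget at which this helps depends on the stream. The noisy model has no such scale, yet the same classes admit a rate there.

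We leave two questions open. First, Theorem 3(b) excludes every prescribed rate that is $o(1/\sqrt S)$ on noisy streams. It does not exclude that $\sqrt S$ times the positive part of the regret tends to zero at a stream-dependent speed. Second, Lemma 4 relies on the budget growing at a fixed horizon. The regime $T\to\infty$ with a fixed query frequency may have a different classification.

## References

[1] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[3] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

[4] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[5] N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

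[6] P. Devulapalli and S. Hanneke. Learning from snapshots of discrete and continuous data streams. *NeurIPS*, 2024.

[7] P. Devulapalli, C. Wu, A. Grama and W. Szpankowski. Agnostic continuous-time online learning. *NeurIPS*, 2025.

[8] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

[9] S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.

[10] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

[11] N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 108, 1994.

[12] Z. Lu. When is inductive inference possible? *NeurIPS*, 2024.

## A Proof of Lemma 3

The claim is trivial if $d>S/2$. Otherwise, let $J=\lfloor\log_2(S/d)\rfloor\ge1$ and $q=2^{-J}$, so that $q\le1/2$ and $qS<2d$.

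**Experts.** For $I\subseteq[S]$, the expert $e_I$ keeps a list $D$, initially empty. In a round $s\notin I$, it predicts $B(D,x_s)$. In a round $s\in I$, it predicts the opposite label and appends $x_s$ to $D$ with that label. Its prior weight is $\pi(I)=q^{|I|}(1-q)^{S-|I|}$.

**The forecaster.** There are levels $j=0,\dots,J$. For $j<J$, the experts at level $j$ are the differences $u=e_I-e_{I'}$, with prior $\pi\otimes\pi$. At level $J$, they are $u=e_I$, with prior $\pi$.

In round $s$, let $\hat u_{j,s}$ be the weighted mean prediction at level $j$, and put $v_s=\sum_j\hat u_{j,s}$. Predict $v_s$ clipped to $[0,1]$. Then set $g_s=\operatorname{sign}(v_s-y_s)$, and multiply the weight of each level-$j$ expert by $1-\eta_jg_su_s$, where $\eta_j=2^{-j/2-1}$. All these operations are measurable.

**Mass of good experts.** Fix the sequence and $f$. Let $E_j$ be the set of $I$ for which $e_I$ differs from $f$ in at most $(d+1)(2^j-1)$ rounds. We claim that

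$$\pi(E_j)\ge(1-q)^S(2^jq)^d,\qquad\text{and hence}\qquad\ln\frac1{\pi(E_j)}\le d(4+J-j).\tag{3}$$

To see this, generate a random set $I$, starting with $I$ and $D$ empty. Consider the rounds after the last element of $I$ in which $B(D,x_s)\ne f(x_s)$. If there are fewer than $2^j$, stop. Otherwise, choose one of the first $2^j$ uniformly, add it to $I$, append $(x_s,f(x_s))$ to $D$, and repeat.

The rule $B$ errs at every step of $D$, so $|I|\le d$. The expert $e_I$ differs from $f$ at most $2^j-1$ times in each of the $|I|+1$ gaps, so $I\in E_j$. Each possible output $I$ has probability $2^{-j|I|}$. Since $2^jq\le1$, it also satisfies

$$\pi(I)\ge(1-q)^S(2^jq)^d\,2^{-j|I|}.$$

Summing over the possible outputs proves (3).

**Regret.** Let $G_j=E_j\times E_{j+1}$ for $j<J$, and let $G_J=E_J$. By (3), the prior mass of $G_j$ is at least $e^{-2d(4+J-j)}$. Every expert in $G_j$ satisfies $\sum_su_s^2\le6d2^j$. Let $\bar u_{j,s}$ be the mean of $u_s$ under the prior conditioned on $G_j$. These means telescope, and the experts in $E_0$ agree with $f$, so $\sum_j\bar u_{j,s}=f(x_s)$.

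The final total weight at level $j$ is at most $\exp(-\eta_j\sum_sg_s\hat u_{j,s})$. By Jensen's inequality and the bound $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, it is at least

$$\exp\Big(-2d(4+J-j)-\eta_j\sum_sg_s\bar u_{j,s}-6d2^j\eta_j^2\Big).$$

Comparing the two bounds gives

$$\sum_sg_s(\hat u_{j,s}-\bar u_{j,s})\le d\,2^{j/2}\big(19+4(J-j)\big).$$

Clipping does not increase the loss. By convexity,

$$L_n(W_d)-L_n(f)\le\sum_sg_s\big(v_s-f(x_s)\big)\le\sum_{j=0}^Jd\,2^{j/2}\big(19+4(J-j)\big)=O(d\,2^{J/2})=O(\sqrt{dS}).\qquad\square$$

## B Proof of Theorem 3

### B.1 Oblivious streams

Let $m=\max\{1,d-1\}\ge d/2$. There is an example $z_0$ such that the hypotheses consistent with it have a Littlestone tree of depth $m$. For $d\ge2$, take a root edge of a tree of depth $d$. For $d=1$, use the fact that at any point two of three hypotheses agree.

We construct a random stream whose law does not depend on $S$. Split $[0,T)$ into $m$ equal windows. For window $i$, independently draw fair bits $c_i,b_i$ and a uniform time $u_i$ in the window. The stream initially shows $z_0$, with a pointer at the root of the tree. If $c_i=1$, then at time $u_i$ the stream changes to $(x,b_i)$, where $x$ is the instance at the pointer, and the pointer follows the edge $b_i$. There are no other changes. Every realization is labeled by a member of $\mathcal H$.

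Fix $S\ge m$ and put $\delta=T/(8S)$. Let $Q_i$ be the set of times in window $i$ at which $\mathcal A_S$ would query if $c_i=0$. This set is determined by the learner's seed and the earlier windows. Therefore

$$S\ge\sum_i\mathbb E\big[\mathbf 1\{c_i=0\}|Q_i|\big]=\frac12\sum_i\mathbb E|Q_i| .$$

Let $G_i$ be the event that $c_i=1$ and that $[u_i,u_i+\delta)$ lies inside window $i$ and avoids $Q_i$. Then

$$\sum_i\Pr[G_i]\ge\frac12\sum_i\Big(1-\frac{m\delta}{T}\big(\mathbb E|Q_i|+1\big)\Big)\ge\frac m2\Big(1-\frac{2S+m}{8S}\Big)\ge\frac m4 .$$

On $G_i$, the learner makes no query in $[u_i,u_i+\delta)$. Neither $G_i$ nor the predictor used on that interval depends on $b_i$, so the conditional expected loss there is $\delta/2$. The total loss on these intervals, divided by $\delta$, thus lies in $[0,m]$ and has mean at least $m/8$. Hence

$$\mathbb E_z\min\Big\{m,\ \frac{8S}T\,\mathsf{regret}(\mathcal A_S,z)\Big\}\ge\frac m8 .$$

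By the reverse Fatou lemma, the expected limit superior along $\mathbb S$ is also at least $m/8$. Some realization $z$ therefore has $\limsup_{S\in\mathbb S}S\cdot\mathsf{regret}(\mathcal A_S,z)\ge Tm/64\ge Td/128$. $\square$

### B.2 Noisy streams

Choose $x^*$ and $h_0,h_1\in\mathcal H$ with $h_b(x^*)=b$. Put $\gamma=1/(4\sqrt S)$. Let $z^b$ be the $h_b$-stream with constant instance $x^*$ and constant margin $\gamma$. The second claim below recovers the two-hypothesis case of [7, Theorem 3].

**Lemma 6.** *Every algorithm $\mathcal A_S$ satisfies $\mathcal E_S(z^0,\epsilon)+\mathcal E_S(z^1,\epsilon)\ge\gamma\epsilon/2$ for all $\epsilon\in(0,T]$. It also has regret at least $T/(32\sqrt S)$ on some oblivious process.*

*Proof.* The average $\bar p=\epsilon^{-1}\int_0^\epsilon\hat h_{[t]}(x^*)\,dt\in[0,1]$ is a function of the seed and of $S$ i.i.d. labels. The Kullback–Leibler divergence between the two laws of these labels is

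$$S\gamma\ln\frac{1+\gamma}{1-\gamma}\le4S\gamma^2=\frac14 .$$

Pinsker's inequality gives

$$\mathbb E_0\,\bar p+\mathbb E_1[1-\bar p]\ge\frac12 .\tag{4}$$

Multiplying by $\gamma\epsilon$ proves the first claim.

For the second, take $\epsilon=T$ and split the horizon into $N$ equal blocks. Show $x^*$ throughout, and give each block an independent label equal to $b$ with probability $(1+\gamma)/2$. We can generate these labels from two independent i.i.d. lists. The first list, of length $S$, supplies the distinct queried blocks in order. The second, indexed by all $N$ blocks, supplies those that are never queried.

The predictors depend only on the seed and the first list, so (4) still holds. Measured against the second list, their expected loss is $T(1-\gamma)/2+\gamma T\,\mathbb E_b|\bar p-b|$. The true labels differ from that list on at most $S$ blocks, and the best hypothesis has risk $T(1-\gamma)/2$. For some $b$, the regret is therefore at least $\gamma T/4-TS/N$. This is at least $\gamma T/8$ for large $N$. $\square$

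Now suppose that $\mathcal A$ achieves $r$ on noisy streams. Apply Lemma 4 to $h_0$ and to $h_1$, and take the smaller $\epsilon$ and the larger $C$. These constants do not depend on the stream or on $S$. Lemma 6 gives $2Cr(S)\ge\epsilon/(8\sqrt S)$ for all $S$, which proves part (b). $\square$

### B.3 Adaptive strategies

Let $\rho(S)=1/\sqrt S$ if $\mathsf{Ldim}(\mathcal H)<\infty$, and let $\rho(S)=1$ otherwise. Every algorithm with budget $S$ has regret at least $T\rho(S)/32$ on some oblivious process. In the first case, this is Lemma 6. In the second, it follows from Lemma 5 with $\epsilon=T$, because no rule has a finite mistake bound on $\mathcal H$.

It suffices to find $\Phi$ with $\limsup_{S\in\mathbb S}\mathsf{regret}(\mathcal A_S,\Phi)/\rho(S)>0$. Let $\tau_S=\mathbb E[t_1\wedge T]$ under $\mathcal A_S$.

**Case 1: $\limsup_{S\in\mathbb S}\tau_S/\rho(S)>0$.** The constant streams $(x^*,0)$ and $(x^*,1)$ are both realizable. Before the first query, the losses on the two streams sum to one. Their regrets therefore sum to at least $\tau_S$, and one of them serves as $\Phi$.

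**Case 2: $\tau_S/\rho(S)\to0$ along $\mathbb S$.** Put $\epsilon_1=T/2$. Given $\epsilon_k$, Markov's inequality gives $\Pr[t_1>\epsilon_k]\le\tau_S/\epsilon_k$. We can thus choose $S_k\in\mathbb S$, larger than all earlier choices, and then $0<\epsilon_{k+1}\le\epsilon_k/2$, such that under $\mathcal A_{S_k}$,

$$\tau_{S_k}+T\Pr\big[t_1\notin(\epsilon_{k+1},\epsilon_k]\big]\le\frac{T\rho(S_k)}{128}.\tag{5}$$

Let $\mathcal A'_k$ be $\mathcal A_{S_k}$ with its first observation overwritten by $(x^*,0)$. Choose an oblivious process $\mathbf Z^k$ on which $\mathcal A'_k$ has regret at least $T\rho(S_k)/32$.

The strategy $\Phi$ shows $(x^*,0)$ up to and including the first query. If $t_1\in(\epsilon_{k+1},\epsilon_k]$ for some $k$, it then switches permanently to $\mathbf Z^k$. Otherwise, it never switches. This is a single strategy, and it is not told the budget.

Couple the games $(\mathcal A_{S_k},\Phi)$ and $(\mathcal A'_k,\mathbf Z^k)$ by using the same seeds. When $t_1\in(\epsilon_{k+1},\epsilon_k]$, the two games have the same predictors throughout and the same data after $t_1$. For each $h$, the instantaneous loss of the learner minus that of $h$ lies in $[-1,1]$. The two regrets therefore differ by at most twice the left side of (5). Hence

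$$\mathsf{regret}(\mathcal A_{S_k},\Phi)\ge\frac{T\rho(S_k)}{64}\qquad\text{for every }k,$$

which proves part (c). $\square$
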